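# Understanding When Sharpness-Aware Minimization Settles

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization with batches of size $m$ ($m$-SAM) is usually run with a constant ascent step and a decaying descent step. Existing guarantees for this regime place the iterates near the minimizer, but do not say whether they ever come to rest. We answer this question exactly for unnormalized $m$-SAM on smooth, strongly convex losses, in terms of one explicit number $\Lambda$. If $\Lambda\le1$, the iterates converge almost surely on every problem. If $\Lambda>1$, there is a problem on which they converge with probability zero, from every initialization and for every Robbins–Monro schedule. In that range, the small-step flow can even reproduce any prescribed smooth dynamics. We then turn to diagonal linear networks, where the implicit bias of $1$-SAM was derived by assuming that its flow converges. For every ascent step and initialization scale, we show that this assumption fails on an open set of overparametrized datasets.

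## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient after an ascent step on the current batch. Andriushchenko and Flammarion (2022) showed that the batch size used in this step is central to its success. For diagonal linear networks, they found that per-example ascent ($1$-SAM) has a much stronger implicit bias than full-batch ascent ($n$-SAM), provided that both flows converge. They also proved that $n$-SAM converges on convex losses for *every* constant ascent step $\rho$. Their guarantee for smaller batches needs $\rho$ to vanish, although they report that decaying the radius hurts generalization.

With a constant $\rho$ and noisy gradients, $m$-SAM is biased, so it should not be expected to reach the minimizer of the training loss. Later analyses therefore bound its distance from that minimizer. This leaves open a more basic question: *does $m$-SAM converge to anything at all?* A positive answer looks plausible, since the mean update is the gradient of a penalized loss to first order in $\rho$.

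We show that the answer changes abruptly at an explicit threshold. Our contributions are the following:

- We prove that $m$-SAM converges on all $\mu$-strongly convex, $\beta$-smooth losses if and only if $\Lambda\le1$, where $\Lambda$ is given in Eq. (3). The criterion is exact for all $m,n,\rho,\mu,\beta$.
- We show that arbitrary dynamics appear as soon as $\Lambda>1$, and we derive attracting cycles for normalized SAM from this.
- We show that $1$-SAM on a diagonal linear network can approximate any quadratic dynamical system on a trapping region, even when $\rho$ is arbitrarily small relative to the curvature.

## 2 Background on $m$-SAM

**Related work.** For unnormalized stochastic SAM with constant $\rho$, Oikonomou and Loizou (2025, 2026) prove linear convergence to a neighborhood of the solution. Their exact convergence results need a decaying $\rho$ or no gradient noise at the optimum. Si and Yun (2023) show that such neighborhoods are unavoidable for normalized SAM, and note that its update need not be a gradient. Bartlett et al. (2023) find two-cycles of normalized SAM on quadratics, whose amplitude vanishes with the descent step. The cycles we construct persist in continuous time. Compagnoni et al. (2023) and Luo et al. (2025) approximate SAM by noisy gradient flows on penalized losses, over finite horizons.

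The closest non-convergence result we know concerns federated averaging. Charles and Rush (2022) show that composing gradient steps can give a non-conservative field, and exhibit circular motion on non-convex losses. Realizing arbitrary dynamics within a restricted class of systems is a classical theme (Smale, 1976), which Andrade et al. (2021) pursue for learning in games.

**The algorithm.** Let $\ell_1,\dots,\ell_n$, $n\ge2$, be the per-example losses, $L$ their average, and $L_S$ their average over a batch $S$. We write $\mathbb E_S$ for the average over all batches of size $m$. For a constant $\rho>0$ and independent uniform batches $S_t$, the $m$-SAM iterates are

$$w_{t+1}=w_t-\gamma_tF_{S_t}(w_t),\qquad F_S(w)=\nabla L_S\big(w+\rho\nabla L_S(w)\big).\tag{1}$$

Their small-step limit is the *$m$-SAM flow*

$$\dot w=-F(w),\qquad F=\mathbb E_SF_S.\tag{2}$$

For $m=1$ and $m=n$, these are the two flows of Andriushchenko and Flammarion (2022). Normalized SAM with radius $\varrho$ replaces $\rho$ by $\varrho/\|\nabla L_S(w)\|$.

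## 3 Locating the Convergence Threshold of $m$-SAM

We use two assumptions:

**(A1)** Each $\ell_i$ is $\mu$-strongly convex and $\beta$-smooth, with $0<\mu<\beta$.

**(A2)** The steps $\gamma_t>0$ are deterministic, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^2<\infty$.

We set $\kappa=\beta/\mu$ and define

$$\theta=\frac{n-m}{m(n-1)},\qquad \Lambda=\frac{\theta\,\rho^2(\beta-\mu)^4}{16\,\mu\beta\,(1+\rho\mu)(1+\rho\beta)}.\tag{3}$$

### 3.1 Convergence up to the Threshold

**Theorem 1.** *Assume (A1), (A2) and $\Lambda\le1$. Then the iterates (1) converge almost surely to a zero of $F$.*

*If $\Lambda<1$, then $F$ has a unique zero $w_\rho$. Let $a=\mu(1-\Lambda)/2$, $t_0=8\beta^2(1+\rho\beta)/a^2$ and $\sigma_\rho^2=\mathbb E_S\|F_S(w_\rho)\|^2$. For $\gamma_t=\frac{2}{a(t+t_0)}$,*

$$\mathbb E\|w_t-w_\rho\|^2\le\frac{1+\rho\beta}{t+t_0}\Big(t_0\|w_0-w_\rho\|^2+\frac{8\sigma_\rho^2}{a^2}\Big).$$

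The proof is in App. A. We make a few remarks:

- For $m=n$ we have $\Lambda=0$, which recovers convergence of $n$-SAM for every $\rho$.
- For $m\ll\min(n,\kappa)$, the threshold is $\rho\beta\approx4\sqrt{m/\kappa}$. With $m=1$ and $\kappa=10^4$, it is $\rho\approx0.04/\beta$, far below the familiar bound $1/\beta$.
- All values of $\rho$ are admissible exactly when $\theta(\kappa-1)^4\le16\kappa^2$. For $m=1$, this means $\kappa\le3+2\sqrt2$. In general, $m\ge\kappa^2/16$ suffices.
- The proof expresses $F$ as a function of the mean ascent point $w+\rho\nabla L(w)$. It then becomes a multiple of the identity plus a Lipschitz map. Disagreement between batches inflates the Lipschitz constant, and the two terms balance at $\Lambda=1$.
- Our Lyapunov function is that of Andriushchenko and Flammarion (2022, Theorem 11), recentered at a zero of $F$. For $m=1$, the inequality $\Lambda\le1$ is Gustafson's (1968) angle condition for products of positive operators.

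### 3.2 Arbitrary Dynamics above the Threshold

Immediately beyond the threshold, strong convexity no longer restricts the long-run behavior of the flow.

**Theorem 2.** *Let $\Lambda>1$. Let $h:\mathbb R^k\to\mathbb R^k$ be $C^\infty$ and Lipschitz, with $\langle x,h(x)\rangle<0$ for $\|x\|\ge1$. There are $\varepsilon>0$ and $C^\infty$ losses on $\mathbb R^k\times\mathbb R^{(n-1)k}$ satisfying (A1) such that:*

1. *$F(x,0)=-(\varepsilon h(x),0)$ for $\|x\|\le1$.*
2. *For every solution $w$ of (2), there is a solution of $\dot p=h(p)$ with $\|w(t)-(p(\varepsilon t),0)\|\to0$ exponentially fast.*

Any smooth field on a ball can be rescaled and extended to such an $h$. The flow can therefore have many stable equilibria, limit cycles, or chaotic attractors. Non-convergence carries over to the stochastic algorithm, which gives the converse of Theorem 1.

**Corollary 3.** *If $\Lambda>1$, there are losses on $\mathbb R^{2n}$ satisfying (A1) on which the iterates (1) converge with probability zero, for every $w_0$ and every schedule satisfying (A2).*

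Gradient normalization does not remove the phenomenon.

**Corollary 4.** *If $\theta(\kappa-1)^4>16\kappa^2$, then for every radius $\varrho>0$ there are losses satisfying (A1) on which the normalized $m$-SAM flow has a hyperbolic attracting periodic orbit.*

These results are proved in App. B. The construction exploits the fact that different batches take their descent gradients at different points, where their curvatures can be chosen independently.

**A well-conditioned training loss does not help.** Suppose that $m\le n/2$ and that the $\ell_i$ are only required to be convex and $\beta$-smooth. Then the conclusions of Theorem 2 and Corollary 3 hold for *every* $\rho>0$, with a training loss $L$ of condition number at most $3$ (App. B.2).

## 4 Challenging the Convergence Assumption for Diagonal Linear Networks

The losses above were built for the purpose. We now fix the model and choose only the data. For $w=(w_+,w_-)\in\mathbb R^{2d}$, let

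$$\ell_i(w)=\tfrac14\big(\langle w_+^2-w_-^2,x_i\rangle-y_i\big)^2,$$

where powers of vectors are entrywise. Andriushchenko and Flammarion (2022, Theorem 1) describe the limit of the $1$-SAM flow in this model, assuming that it converges to an interpolator.

**Theorem 5.** *Let $h$ be a polynomial vector field of degree at most two on $\mathbb R^k$. Let $K$ be a compact domain with smooth boundary on which $h$ points strictly inward, and let $p_0$ be an interior point. For all $\rho,\alpha,\varepsilon>0$, there are a dataset, a rate $\lambda>0$, an embedding $\iota:K\to\mathbb R^{2d}$, and a field $\tilde h$ with $\|\tilde h-h\|_{C^1(K)}\le\varepsilon$ such that:*

1. *For every solution of $\dot p=\tilde h(p)$ started in $K$, the curve $\iota(p(\lambda t))$, $t\ge0$, solves the $1$-SAM flow.*
2. *The flow started at $w_+=w_-=\alpha\mathbf 1$ approaches one of these curves exponentially fast, with $\|p(0)-p_0\|\le\varepsilon$.*
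3. *This trajectory and its ascent points stay in the cube $\|w\|_\infty\le2\alpha$, on which $\rho\|\nabla^2\ell_i\|\le\varepsilon$ for all $i$.*

For example, $h$ can be the Lorenz system. Choosing an oscillator gives a counterexample that is stable under perturbations of the data.

**Corollary 6.** *For all $\rho,\alpha,\varepsilon>0$, there is a nonempty open set of datasets with $n<d$ on which item 3 holds and the $1$-SAM flow started at $\alpha\mathbf 1$ approaches a periodic orbit. The predictor does not converge and the training loss stays bounded away from zero. The set contains datasets of full row rank with noiseless labels generated by a $2$-sparse vector.*

The proofs are in App. C. We note the following:

- The effect is due to per-example ascent. While $n$-SAM and its ascent point stay in the same cube, $\frac{d}{dt}L\le-(1-\varepsilon)\|\nabla L\|^2$ (Andriushchenko and Flammarion, 2022, Lemma 7). For $\varepsilon<1$, it cannot cycle there.
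- The ascent step makes a sample interact with the weights through $x_i$, $x_i^2$ and $x_i^3$. These three vectors can be linearly independent, and they enter the update asymmetrically.
- The result is a worst-case statement. The data depend on $\rho$ and $\alpha$, the oscillations may be small and slow, and the sparse vector may have a large norm.

## 5 Conclusions

We determined exactly when $m$-SAM with a constant ascent step converges on all smooth, strongly convex problems. Up to $\Lambda=1$ it always does, and beyond this value its flow can carry arbitrary dynamics. For diagonal linear networks, a small ascent step relative to the curvature along the trajectory does not ensure convergence either. We leave open the exact threshold for normalized SAM, and whether such oscillations occur on natural data.

# Appendix

**Organization of the appendix.**

- App. A: convergence for $\Lambda\le1$.
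- App. B: the constructions for $\Lambda>1$.
- App. C: diagonal linear networks.

In App. A and B we write

$$c=\frac{\beta+\mu}2,\qquad r=\frac{\beta-\mu}2,\qquad C=1+\rho c.$$

Assumption (A1) is equivalent to $\nabla\ell_i-c\,\mathrm{id}$ being $r$-Lipschitz, and this property passes to $L_S$. For quantities indexed by examples, a subscript $S$ denotes their mean over $S$.

## A Convergence for $\Lambda\le1$

### A.1 Auxiliary Lemmas

The first lemma bounds the disagreement between batches. Its equality case guides the construction in App. B.

**Lemma 7.** *Let $0<R<C$ and $\tau=(C^2-R^2)/C$. Suppose that $\|z_i-Cv\|\le R\|v\|$ for all $i$, and let $z=\mathbb E_Sz_S$. Then*

$$\mathbb E_S\|z_S\|^2\le\Big(1+\frac{\theta R^2}{C^2-R^2}\Big)\|z\|^2.$$

*If $m<n$, equality implies $z=\tau v$ and $\|z_i-Cv\|=R\|v\|$ for all $i$.*

*Proof.* Sampling without replacement gives $\mathbb E_S\|z_S\|^2=\|z\|^2+\frac\theta n\sum_i\|z_i-z\|^2$. Both claims follow from

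$$\begin{aligned}\frac1n\sum_i\|z_i-z\|^2&=\frac1n\sum_i\|z_i-Cv\|^2-\|z-Cv\|^2\\&\le R^2\|v\|^2-\|z-Cv\|^2=\frac{R^2\|z\|^2-C^2\|z-\tau v\|^2}{C^2-R^2}.\qquad\square\end{aligned}$$

For the rest of App. A, take $R=\rho r$, so that $C^2-R^2=(1+\rho\mu)(1+\rho\beta)$. Let $T_i=\mathrm{id}+\rho\nabla\ell_i$. Their mean $T$ is the gradient of the strongly convex function $\psi=\frac12\|\cdot\|^2+\rho L$, and is thus a bijection. Given $w,w'$, set

$$z_i=T_i(w)-T_i(w'),\qquad z=T(w)-T(w').$$

**Lemma 8.** *Let $\bar r=\sqrt{c^2-\mu\beta(1-\Lambda)}$. Then*

$$\|F(w)-F(w')-cz\|\le\bar r\|z\|.$$

*If $\Lambda\le1$, then also $\mathbb E_S\|z_S\|^2\le2\|z\|^2$.*

*Proof.* Lemma 7 with $v=w-w'$ gives $\mathbb E_S\|z_S\|^2\le(1+q)\|z\|^2$, where

$$q=\frac{\theta R^2}{C^2-R^2}=\frac{\Lambda\mu\beta}{r^2}.$$

By (A1), $F_S(w)-F_S(w')=cz_S+\Delta_S$ with $\|\Delta_S\|\le r\|z_S\|$. Since $c^2-r^2=\mu\beta$,

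$$\|\mathbb E_S\Delta_S\|^2\le\mathbb E_S\|\Delta_S\|^2\le r^2\,\mathbb E_S\|z_S\|^2\le r^2(1+q)\|z\|^2=\bar r^2\|z\|^2.\tag{4}$$

Finally, $\theta\le1$ and $R/C\le r/c$ give $q\le r^2/(\mu\beta)$. Hence $q^2\le\Lambda$, which proves the second claim. $\square$

**Lemma 9.** *If $\Lambda\le1$, then $F$ has a zero. It is unique if $\Lambda<1$.*

*Proof.* By Lemma 8, $F\circ T^{-1}-c\,\mathrm{id}$ is $\bar r$-Lipschitz. For $\Lambda<1$ we have $\bar r<c$, and Banach's fixed point theorem applies.

Let $\Lambda=1$. The same argument gives a zero $w_\lambda$ of $F+\lambda T$ for each $\lambda>0$. If these points have a bounded subsequence as $\lambda\to0$, any of its limit points is a zero of $F$.

Otherwise $N=\|w_\lambda\|\to\infty$. By Arzelà–Ascoli, a subsequence of the maps $\nabla\ell_i(N\,\cdot)/N$ converges locally uniformly. The limits are gradients of losses that satisfy (A1) and are all minimized at $0$. We may also assume that $w_\lambda/N\to v$, a unit vector. Since $F(w_\lambda)/N=-\lambda T(w_\lambda)/N\to0$, the limiting problem has $F(v)=F(0)=0$. We show that this is impossible.

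In that problem, take $w=v$ and $w'=0$, so that $z_S=T_S(v)$. All inequalities in (4) are then equalities. Hence $z=\tau v$, $\Delta_S=-c\tau v$ for every $S$, and

$$D:=\mathbb E_S\|z_S-\tau v\|^2=\tau^2\mu\beta/r^2>0.$$

The $r$-Lipschitz map $\nabla L_S-c\,\mathrm{id}$ equals $-c\tau v$ at $z_S$ and $(z_S-Cv)/\rho$ at $v$. Therefore

$$\|(z_S-\tau v)+C(\tau-1)v\|\le R\,\|(z_S-\tau v)+(\tau-1)v\|.$$

Squaring and averaging over $S$ yields

$$D+(C^2-R^2)(\tau-1)^2\le R^2D=\rho^2\mu\beta\tau^2.$$

However, $1-\frac1\tau=\frac12\big(\frac{\rho\mu}{1+\rho\mu}+\frac{\rho\beta}{1+\rho\beta}\big)$, so the AM–GM inequality gives $(C^2-R^2)(\tau-1)^2\ge\rho^2\mu\beta\tau^2$. This contradicts $D>0$. $\square$

### A.2 Proof of Theorem 1

Fix a zero $w'$ of $F$, put $\sigma^2=\mathbb E_S\|F_S(w')\|^2$, and define

$$V_{w'}(w)=\psi(w)-\psi(w')-\langle T(w'),w-w'\rangle.$$

This function is $1$-strongly convex and $(1+\rho\beta)$-smooth. Its gradient is $z$ and its minimum is $0$, so

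$$\|w-w'\|^2\le2V_{w'}\le\|z\|^2\le2(1+\rho\beta)V_{w'}.$$

Using $\|F_S(w)-F_S(w')\|\le\beta\|z_S\|$ and Lemma 8, we obtain

$$\mathbb E_SV_{w'}\big(w-\gamma F_S(w)\big)\le V_{w'}(w)-\gamma\langle z,F(w)\rangle+\gamma^2(1+\rho\beta)\big(\sigma^2+2\beta^2\|z\|^2\big).\tag{5}$$

**Almost sure convergence.** Lemma 8 gives $\|F(w)-cz\|\le c\|z\|$, that is, $\langle z,F(w)\rangle\ge\|F(w)\|^2/(2c)$. Thus, for a constant $A$,

$$\mathbb E[V_{w'}(w_{t+1})\mid w_t]\le(1+A\gamma_t^2)V_{w'}(w_t)-\frac{\gamma_t}{2c}\|F(w_t)\|^2+A\gamma_t^2.$$

Since $\sum_t\gamma_t^2<\infty$, the almost-supermartingale theorem of Robbins and Siegmund (1971) shows that almost surely $V_{w'}(w_t)$ converges and $\sum_t\gamma_t\|F(w_t)\|^2<\infty$. In particular, the iterates are bounded.

Apply this to a countable dense set of zeros. By joint continuity of $V$, almost surely $V_{w'}(w_t)$ converges for all zeros $w'$ at once. As $\sum_t\gamma_t=\infty$, some subsequence of $w_t$ converges to a zero $\bar w$. Then $V_{\bar w}(w_t)\to0$, and so $w_t\to\bar w$.

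**The rate.** Let $\Lambda<1$ and $w'=w_\rho$. Then $\langle z,F(w)\rangle\ge(c-\bar r)\|z\|^2$, and $c-\bar r\ge\mu\beta(1-\Lambda)/(2c)\ge a$. The stated steps satisfy $2\gamma_t\beta^2(1+\rho\beta)\le a/2$. With $V_t=\mathbb EV_{w_\rho}(w_t)$ and $B=4(1+\rho\beta)\sigma_\rho^2/a^2$, inequality (5) gives

$$V_{t+1}\le\Big(1-\frac2{t+t_0}\Big)V_t+\frac B{(t+t_0)^2}.$$

By induction, $V_t\le(t_0V_0+B)/(t+t_0)$. We conclude using $2V_0\le(1+\rho\beta)\|w_0-w_\rho\|^2$. $\square$

## B Non-Convergence for $\Lambda>1$

We first build a field that is stable in all directions except along a $k$-dimensional disk of equilibria. We then place $h$ on this disk. Parameters are matrices $w\in\mathbb R^{n\times k}$ with the Frobenius norm. The point $(x,0)$ of Theorem 2 is $ex^\top$, where $e$ is the first basis vector of $\mathbb R^n$. Note that $\Lambda>1$ implies $m<n$.

### B.1 Auxiliary Lemmas

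**Lemma 10.** *Let $R_0,\delta>0$ and let $P$ be a symmetric orthogonal matrix. There is a compactly supported smooth function $q_P$, equal to $\frac12\langle w,Pw\rangle$ for $\|w\|\le R_0$, such that*

$$\|\nabla^2q_P\|\le1+\delta,\qquad\|\nabla q_P(w)\|\le\|w\|.$$

*The last inequality is strict for $\|w\|>R_0$.*

*Proof.* Let $\chi_0$ be smooth and nonincreasing, equal to $1$ exactly on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set $\chi(t)=\chi_0(\lambda\log(t/R_0))$ and $q_P(w)=\frac12\chi(\|w\|)\langle w,Pw\rangle$. Both $t\chi'$ and $t^2\chi''$ are uniformly $O(\lambda)$, so $\nabla^2q_P=\chi P+O(\lambda)$.

The gradient is obtained from $Pw$ by multiplying its component orthogonal to $w$ by $\chi$, and its component along $w$ by $\chi+\frac12\|w\|\chi'$. For small $\lambda$, both factors lie in $(-1,1]$, and both are below $1$ when $\|w\|>R_0$. $\square$

**The critical field.** Choose $r_1,r_2\in(0,r)$ such that

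$$r_2^2\Big(1+\frac{\theta s^2}{1-s^2}\Big)=c^2,\qquad\text{where }s=\frac{\rho r_1}C.\tag{6}$$

This is possible because the left side equals $\bar r^2>c^2$ at $r_1=r_2=r$. From now on, $\tau=C(1-s^2)$.

Let $\xi_1,\dots,\xi_n\in e^\perp$ be unit vectors forming a regular simplex. Then $\mathbb E_S\xi_S=0$ and $\|\xi_S\|^2=\theta$ for every $S$. Let $P_i$ be the Householder reflection with $P_ie=-se+\sqrt{1-s^2}\,\xi_i$, and put

$$d_S=Ce+\rho r_1P_Se=\tau e+Cs\sqrt{1-s^2}\,\xi_S.$$

By (6), $r_2\|d_S\|=c\tau$. For each batch, let $Q^S$ be the reflection with $Q^Sd_S=-\|d_S\|e$. Then

$$\mathbb E_S\big[cd_S+r_2Q^Sd_S\big]=0.\tag{7}$$

Apply Lemma 10 with $R_0=4C^2$ and $(1+\delta)\max(r_1,r_2)<r$. Define

$$z_i(w)=Cw+\rho r_1\nabla q_{P_i}(w),\qquad z=\mathbb E_Sz_S,\qquad F^0=cz+r_2\,\mathbb E_S\nabla q_{Q^S}(z_S).$$

We have $z=\nabla V$ for $V=\frac C2\|w\|^2+\frac{\rho r_1}n\sum_iq_{P_i}$. Since $C-\rho r_1\ge1$,

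$$\tfrac12\|w\|^2\le V(w)\le C\|w\|^2,\qquad\|z\|\ge\|w\|,\qquad\|z_S\|\le2C\|w\|.$$

On the ball $\mathcal B=\{\|w\|\le2C\}$, all cutoffs equal one. There, $z=Mw$ and $F^0=Jw$ for $n\times n$ matrices $M$ and $J$. Here $M=CI+\rho r_1\bar P$ is positive definite, with $\bar P=\frac1n\sum_iP_i$.

**Lemma 11.** *We have $\langle z(w),F^0(w)\rangle\ge0$, with equality only if $w=ex^\top$ and $\|x\|\le R_0$. Moreover, $Je=J^\top e=0$, and there is $a_0>0$ such that $\langle My,Jy\rangle\ge a_0\langle My,y\rangle$ whenever $e^\top y=0$.*

*Proof.* By Lemma 10, Lemma 7 with $R=\rho r_1$, and (6),

$$\langle z,F^0\rangle\ge c\|z\|^2-r_2\|z\|\big(\mathbb E_S\|z_S\|^2\big)^{1/2}\ge0.$$

For $w\ne0$, equality forces $\|\nabla q_{P_i}(w)\|=\|w\|$ and $z=\tau w$. Thus $\|w\|\le R_0$ and $(I-\bar P)w=(1+s)w$. The matrix $I-\bar P$ is positive semidefinite with trace $2$, and $e$ is an eigenvector with eigenvalue $1+s>1$. This eigenvalue is therefore simple, so $w=ex^\top$.

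Eq. (7) says that $Je=0$. Hence $MJ+J^\top M$ is positive semidefinite with kernel exactly $\mathbb Re$, which gives $a_0$. Applying this matrix to $e$ and using $Me=\tau e$ gives $J^\top e=0$. $\square$

### B.2 Proof of Theorem 2

**Inserting the dynamics.** Let $\nu_S=e-\frac{\sqrt{1-s^2}}{s\theta}\xi_S$, so that $\nu_S\perp d_S$ and $\mathbb E_S\nu_S=e$. Choose a compactly supported smooth function $g^S$ with

$$g^S(w)=-\big\langle w^\top\nu_S,\;h\big(w^\top d_S/\|d_S\|^2\big)\big\rangle\qquad\text{for }\|w\|\le3CR_0,$$

and set $G=\mathbb E_S\nabla g^S(z_S)$. For $\|x\|\le R_0$, we have $z_S(ex^\top)=d_Sx^\top$. The factor $w^\top\nu_S$ vanishes at this point, so the gradient of $g^S$ there is $-\nu_Sh(x)^\top$. Consequently,

$$G(ex^\top)=-e\,h(x)^\top\qquad\text{for }\|x\|\le R_0.\tag{8}$$

**The losses.** Choose real numbers $a_1,\dots,a_n$ with sum zero whose batch means are nonzero and pairwise distinct. A generic choice works because $m<n$. Let $b_i=\sigma a_i\,ee_1^\top$, where $e_1$ is the first basis vector of $\mathbb R^k$, and define

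$$\ell_i(w)=\frac c2\|w\|^2+\langle b_i,w\rangle+r_1q_{P_i}(w)+\sum_{S\ni i}\big(r_2q_{Q^S}+\varepsilon g^S\big)(w-\rho b_S).$$

For large $\sigma$, the compactly supported terms centered at $0$ and at the points $\rho b_S$ have disjoint supports. For small $\varepsilon$, we then have $\|\nabla^2\ell_i-cI\|\le r$, which is (A1).

The gradients of these terms are bounded by a constant $A$, independent of $\sigma$ and of $\varepsilon\le1$. It follows that

$$\|F_S(w)-cCw-Cb_S\|\le CA.\tag{9}$$

Hence $\langle w,F(w)\rangle>0$ for $\|w\|\ge R_1:=R_0+A/c$, and every trajectory eventually stays in the ball of radius $R_1$.

Take $\sigma$ large compared with $R_1$. On this ball, the ascent point of batch $S$ is $\rho b_S+z_S(w)$, and the only compactly supported term active there is the one centered at $\rho b_S$. Thus

$$F_S=Cb_S+cz_S+r_2\nabla q_{Q^S}(z_S)+\varepsilon\nabla g^S(z_S),\qquad F=F^0+\varepsilon G.\tag{10}$$

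Item 1 follows from $Je=0$ and (8).

**Global attraction.** On the compact set $1\le\|w\|\le R_1$, the function $\langle z,F^0\rangle$ is nonnegative. Wherever it vanishes, Lemma 11 and (8) give $\langle z,G\rangle=-\tau\langle x,h(x)\rangle>0$. By compactness, $\langle\nabla V,F\rangle>0$ on the whole set for small $\varepsilon$. Every trajectory therefore eventually stays in $\{V\le C\}\subset\mathcal B$.

In $\mathcal B$, write $w=ex^\top+y$ with $e^\top y=0$. Lemma 11 and (8) give

$$\dot x=\varepsilon h(x)+O(\varepsilon\|y\|),\qquad\dot y=-Jy+O(\varepsilon\|y\|).$$

For small $\varepsilon$, we get $\frac d{dt}\langle My,y\rangle\le-a_0\langle My,y\rangle$, so $\|y(t)\|=O(e^{-a_0t/2})$.

Let $\phi_t$ be the flow of $\varepsilon h$, let $H$ be the Lipschitz constant of $h$, and require $4\varepsilon H<a_0$. The derivative of $\phi_{-t}(x(t))$ is $O(e^{(\varepsilon H-a_0/2)t})$, so this curve has a limit $p(0)$. Then $\|x(t)-\phi_t(p(0))\|=O(e^{(2\varepsilon H-a_0/2)t})$, which proves item 2. $\square$

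**The merely convex case.** Take $\mu=0$, so that $r=c$, and choose $r_1=c/4$ and $\delta\le1$. For every $\rho>0$, Eq. (6) has a solution $r_2<r$, and the construction goes through unchanged. Each term centered at $\rho b_S$ enters $L$ with weight $m/n\le1/2$. Hence $\|\nabla^2L-cI\|\le c/2$, and the condition number of $L$ is at most $3$.

### B.3 Proof of Corollary 3

Identify $\mathbb R^2$ with $\mathbb C$ and take $h(x)=(\varphi(|x|^2)+\mathrm i)\,x$. Here $\varphi$ is smooth, equals $1$ near $0$, equals $-1$ on $[1,\infty)$, and has a single zero, which is simple. The only zero of $h$ is $0$. Applying App. B.2 to constant trajectories shows that $0$ is also the only zero of $F$.

By (9), the noise $F_S-F$ is uniformly bounded, so $\sum_t\gamma_t(F_{S_t}-F)(w_t)$ converges almost surely. If $w_t$ converges, then so does $\sum_t\gamma_tF(w_t)$, and the limit of $w_t$ must be $0$. We exclude this with a trap-avoidance argument in the manner of Pemantle (1990) and Brandière and Duflo (1996).

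Near $0$, the field $-F$ is linear. It acts on the plane $\{ex^\top\}\cong\mathbb C$ as multiplication by $\omega=\varepsilon(1+\mathrm i)$, and it is stable on the quotient by this plane. The spectral projection $\zeta$ onto the plane thus satisfies $\zeta(F(w))=-\omega\zeta(w)$ near $0$. By (10), $\zeta(F_S(0))=C\sigma a_S\ne0$. On a small ball $U$ around $0$ where $F$ is linear, we therefore have

$$0<c_1\le|\zeta(F_S(w)-F(w))|\le c_2\qquad\text{for all }S.$$

Let $N_t=\zeta((F_{S_t}-F)(w_t))$, with $w_t$ replaced by $0$ if $w_t\notin U$. These are martingale differences for the natural filtration $(\mathcal F_t)$, and $c_1\le|N_t|\le c_2$. Fix $T$ and define

$$\Pi_t=\prod_{T\le j<t}(1+\omega\gamma_j),\qquad Z=\sum_{t\ge T}\frac{\gamma_tN_t}{\Pi_{t+1}},\qquad v=\sum_{t\ge T}\frac{\gamma_t^2}{|\Pi_{t+1}|^2}.$$

Let $E_T$ be the event that $w_t\in U$ for all $t\ge T$. On this event, $\zeta(w_{t+1})=(1+\omega\gamma_t)\zeta(w_t)-\gamma_tN_t$. Since $|\Pi_t|\to\infty$, it follows that $Z=\zeta(w_T)$ on $E_T$.

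Conditionally on $\mathcal F_T$, the variable $Z$ is centered and $\mathbb E|Z|^2\ge c_1^2v$. Burkholder's inequality gives $\mathbb E|Z|^4=O(c_2^4v^2)$. For a conditionally independent copy $Z'$, Cauchy–Schwarz yields

$$\mathbb P(Z\ne Z'\mid\mathcal F_T)\ge\frac{(\mathbb E|Z-Z'|^2)^2}{\mathbb E|Z-Z'|^4}\ge c_3>0,$$

with $c_3$ independent of $T$. So no conditional atom of $Z$ has mass above $\sqrt{1-c_3}$.

For $T\ge T_0$ we have $E_{T_0}\subset E_T$, and hence $\mathbb P(E_{T_0}\mid\mathcal F_T)\le\sqrt{1-c_3}$. Letting $T\to\infty$, Lévy's zero–one law gives $\mathbb P(E_{T_0})=0$. As $T_0$ is arbitrary, $w_t\to0$ has probability zero. $\square$

### B.4 Proof of Corollary 4

As $\rho\to\infty$, $\Lambda$ tends to $\theta(\kappa-1)^4/(16\kappa^2)>1$. Fix $\rho$ with $\Lambda>1$ and take the losses of App. B.3. Their flow has a hyperbolic attracting cycle at the zero of $\varphi$. Add a variable $u\in e^\perp$ and set

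$$\tilde\ell_i(w,u)=\ell_i(w)+\tfrac c2\|u\|^2+N\langle\xi_i,u\rangle,\qquad\varrho=\rho N\sqrt\theta.$$

These losses satisfy (A1). As $N\to\infty$, in $C^1$ on compact sets,

$$\rho_S:=\frac{\varrho}{\|\nabla\tilde L_S\|}=\rho-\frac{\rho c\langle\xi_S,u\rangle}{N\theta}+O(N^{-2}).$$

The $w$-component of the normalized field thus tends to $F(w)$. Its $u$-component is

$$\mathbb E_S\big[(1+c\rho_S)(cu+N\xi_S)\big]\longrightarrow\Big(cC\,I-\frac{\rho c^2}\theta\,\mathbb E_S\xi_S\xi_S^\top\Big)u.$$

The last matrix is at least $cI$, because $\|\xi_S\|^2=\theta$. The limiting system therefore has a hyperbolic attracting cycle, which persists for large $N$. Finally, replacing $\tilde\ell_i$ by $\lambda^2\tilde\ell_i(\cdot/\lambda)$ preserves (A1) and multiplies the radius by $\lambda$. $\square$

## C Non-Convergence for Diagonal Linear Networks

Notation in this section is independent of App. A and B. Replacing each sample $(x,y)$ by $(x/(\alpha\sqrt\rho),\,\alpha y/\sqrt\rho)$ turns $\ell(w)$ into $\frac{\alpha^2}\rho\ell(w/\alpha)$. It therefore suffices to treat $\rho=\alpha=1$. We also assume $\varepsilon\le1/4$ and, by translation, $p_0=0$.

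**The flow.** Let $u=w_+^2$ and $v=w_-^2$. For a sample $(x,y)$ with residual $r=\langle x,u-v\rangle-y$, the ascent point is $w_\pm\odot(\mathbf 1\pm rx)$. Define

$$G^\pm(u,v)=r\big(1+2\langle x^2,u+v\rangle+r\langle x^3,u-v\rangle\big)\big(\pm x+rx^2\big).$$

Up to a constant rescaling of time, the $1$-SAM flow is

$$\dot u=-u\odot\sum_i\pi_iG_i^+,\qquad\dot v=-v\odot\sum_i\pi_iG_i^-.\tag{11}$$

Any positive rational weights $\pi_i$ can be obtained by repeating samples.

Call a sample *small* if $20\|x\|_1^2+|y|\|x\|_\infty<\varepsilon$. With $\tilde x=(x,-x)$, its Hessian is $2(\tilde x\odot w)(\tilde x\odot w)^\top+r\,\mathrm{diag}(\tilde x)$. On the cube $\|w\|_\infty\le2$, a small sample thus has $\|\nabla^2\ell\|\le\varepsilon$ and $\|rx\|_\infty\le\varepsilon$. Item 3 of Theorem 5 follows if all samples are small and all entries of $u,v$ stay below $2$.

**Previous work: slow manifolds.** We use the following standard result.

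**Theorem 12** (Fenichel, 1979, Theorem 9.1, attracting case). *Let $f_\eta=f_0+\eta f_1+O(\eta^2)$ be a vector field, jointly smooth in the state and $\eta$. Let $\iota_0$ embed a neighborhood of a compact set $K\subset\mathbb R^k$ as a manifold $\mathcal M$ of zeros of $f_0$. Suppose that all but $k$ eigenvalues of $Df_0$ have negative real part along $\mathcal M$. Let $g$ be the projection of $f_1$ onto the tangent space of $\mathcal M$ along the range of $Df_0$, written in the coordinates $\iota_0$. Then, for small $\eta>0$:*

*(a) There is an embedding $\iota_\eta=\iota_0+O(\eta)$ whose image is locally invariant and carries the field $\eta(g+O(\eta))$. Both errors are in $C^1(K)$.*

*(b) A fixed neighborhood of $\iota_0(K)$ is foliated by fibers that are transversal to $\mathcal M$ and depend continuously on $\eta\ge0$. A trajectory started on the fiber of $\iota_\eta(p)$ approaches the trajectory of $\iota_\eta(p)$ at a uniform exponential rate, as long as the latter stays in $\iota_\eta(K)$.*

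### C.1 The Fields Generated by One Sample

Fix a small sample on three features, $x=s(1,2,3)$ and $y=0$, with $s>0$. For $B\in\mathbb R^{3\times k}$, define

$$H_B(p)=B^\top G^+(\mathbf 1+Bp,\,0).$$

This is a polynomial vector field of degree at most four on $\mathbb R^k$.

**Lemma 13.** *For every $\delta>0$, the closed convex cone $\mathcal C$ generated by $\{H_B:\|B\|\le\delta\}$ contains all fields of degree at most two.*

*Proof.* The vectors $x,x^2,x^3$ are linearly independent, so the vectors $\lambda_j=B^\top x^j$, $j=1,2,3$, can be prescribed freely. With $u=\mathbf 1+Bp$, $r_0=6s$ and $r=r_0+\langle\lambda_1,p\rangle$, we have

$$H_B=r\big(1+2\langle x^2,u\rangle+r\langle x^3,u\rangle\big)(\lambda_1+r\lambda_2).$$

Let $H_B^{(j)}$ be its part of degree $j$ in $p$, so that $H_{tB}=\sum_jt^{j+1}H_B^{(j)}$. Suppose that $\mathcal C$ contains all fields of degree below $j$. Subtracting the lower-order parts of $H_{tB}$, dividing by $t^{j+1}$ and letting $t\downarrow0$ shows that $H_B^{(j)}\in\mathcal C$ for every $B$. We apply this three times.

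- The field $H_B^{(0)}$ is a fixed positive multiple of $\lambda_1+r_0\lambda_2$. So $\mathcal C$ contains all constants.
- For $\lambda_1=0$, the field $H_B^{(1)}=r_0^2\langle2\lambda_2+r_0\lambda_3,p\rangle\lambda_2$ is an arbitrary rank-one map. So $\mathcal C$ contains all linear fields.
- Since $H^{(2)}_{-B}=-H^{(2)}_B$, the cone contains the linear span of these fields. A signed average over the eight sign changes of $\lambda_1,\lambda_2,\lambda_3$ isolates the trilinear term $3r_0^2\langle\lambda_1,p\rangle\langle\lambda_3,p\rangle\lambda_2$. Such terms span all homogeneous quadratic fields. $\square$

### C.2 Proof of Theorem 5

We choose $\delta$ small, then an integer $N$ large, and finally a rational $\eta$ small. By Lemma 13, there are matrices $B_1,\dots,B_A$ with $\|B_a\|\le\delta^2$ and rational $\pi_a>0$ such that

$$\Big\|h+\sum_a\pi_aH_{B_a}\Big\|_{C^1(K)}\le\delta.$$

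By Carathéodory's theorem, $A$ can be bounded in terms of $k$ alone. Let $d=k+3A$, and stack $\delta I_k,B_1,\dots,B_A$ into a matrix $U\in\mathbb R^{d\times k}$.

**The dataset.** We use three groups of samples.

- *Constraints.* Take the rows of a matrix $X_0$ that form a basis of $\ker U^\top$, with labels $X_0\mathbf 1$ and weight $1$. Scale them to be small.
- *Drivers.* For each $a$, place the sample of App. C.1 on the three features of block $a$, with weight $\eta\pi_a$.
- *Dampers.* Fix a rational $b\in(0,\varepsilon/2)$. For each feature $j$ and each sign, take $x=\eta e_j$ and $y=\mp b/\eta$, with weight $N(1\mp b)/(4b^2)$. These samples are small once $\eta$ is.

A damper has $\eta r=\pm b+\eta^2(u_j-v_j)$, so its contribution is polynomial in $\eta^2$. At $\eta=0$, the two dampers of feature $j$ contribute $0$ to $\sum_i\pi_iG_i^+$ and $Ne_j$ to $\sum_i\pi_iG_i^-$. Hence (11) has the form $f_0+\eta f_1+O(\eta^2)$. Here $f_0$ consists of the constraints and the term $(0,-Nv)$, while $f_1$ consists of the drivers.

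**The slow dynamics.** The points $\iota_0(p)=(\mathbf 1+Up,0)$ are zeros of $f_0$. At these points, $Df_0$ is block triangular, with diagonal blocks

$$-\mathrm{diag}(u)X_0^\top D(u)X_0\qquad\text{and}\qquad-NI,$$

where $D(u)=\mathrm{diag}(1+2\langle x_i^2,u\rangle)$ ranges over the constraints. The first block has kernel $\mathrm{range}\,U$ and $d-k$ negative eigenvalues. So Theorem 12 applies. We use part (a) inside the invariant subspace $\{v=0\}$.

The range of the first block is the kernel of $U^\top\mathrm{diag}(u)^{-1}$. The projected field $g$ therefore solves

$$U^\top\mathrm{diag}(u)^{-1}U\,g(p)=-\sum_a\pi_aH_{B_a}(p).$$

The matrix on the left equals $\delta^2(I+O(\delta))$ in $C^1(K)$, so $\delta^2g=h+O(\delta)$. For small $\delta$ and then small $\eta$, the slow manifold thus carries a positive multiple of a field $\tilde h$ that is $\varepsilon$-close to $h$ and points into $K$. Taking $w=(\sqrt u,0)$ gives the embedding $\iota$ and item 1.

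**Reaching the slow manifold.** Follow $f_0$ from $(u,v)=(\mathbf 1,\mathbf 1)$ and put $z=X_0(u-\mathbf 1)$. As long as $\|u-\mathbf 1\|\le\delta_0$, and for large $N$, we have $v_j(t)\le e^{-Nt/2}$ and

$$\dot u=O(\|z\|+\|v\|),\qquad\dot z=-X_0X_0^\top D(\mathbf 1)\,z+O(\delta_0\|z\|+\|v\|).$$

The constants do not depend on $N$. The matrix $X_0X_0^\top D(\mathbf 1)$ has positive spectrum and $z(0)=0$. For a small fixed $\delta_0$, Grönwall's inequality gives $\int\|z\|\,dt=O(\int\|v\|\,dt)=O(1/N)$.

The path of $u$ therefore has length $O(1/N)$. For large $N$, it never leaves the $\delta_0$-ball, and the trajectory converges to $\iota_0(p_N)$ with $p_N=O(1/N)$. Fix $N$ such that $p_N$ is interior to $K$ and $\|p_N\|<\varepsilon$.

Now fix a time at which this trajectory is well inside the foliated neighborhood. For small $\eta$, the trajectory of (11) stays close to it up to that time, and then lies on the fiber of a point $\iota_\eta(p)$ with $p$ close to $p_N$. Theorem 12(b) gives item 2, since the slow motion over the fixed initial interval is $O(\eta)$. Throughout, $u$ stays near $\mathbf 1$ and $v$ stays below $2$, which gives item 3. $\square$

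### C.3 Proof of Corollary 6

Take the classical mean-field oscillator

$$h(p)=\big((1-p_3)p_1-p_2,\;\;(1-p_3)p_2+p_1,\;\;p_1^2+p_2^2-p_3\big).$$

With $R^2=p_1^2+p_2^2$, it reads $\dot R=(1-p_3)R$ and $\dot p_3=R^2-p_3$, with unit angular speed. At $(R,p_3)=(1,1)$, the Jacobian has trace $-1$ and determinant $2$. The corresponding cycle is thus hyperbolic and attracting.

Apply Theorem 5 with $K$ a thin trapping tube around this cycle, reducing $\varepsilon$ if necessary. System (11) then has a hyperbolic attracting cycle whose basin contains the initialization. The predictor $u-v$ is not constant on this cycle.

Add two more samples, and let $n$ be the resulting sample size. Add $n+2$ new features that vanish on all old samples. The new samples are $(x,1)$ and $(x,-1)$, where $x$ is a small positive constant on the new features and zero elsewhere.

The new coordinates evolve independently of the old ones. When $u=v$ on them, the two samples contribute $2(1+2\langle x^2,u+v\rangle)x^2$ to both sums in (11). So $u=v$ is preserved on these coordinates, and they decay to $0$, which is a hyperbolic sink for them. The enlarged system still has a hyperbolic attracting cycle whose basin contains the initialization.

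This property, the non-constancy of the predictor, and item 3 all persist under small changes of the data. This gives the open set. The loss is positive along the trajectory and on the cycle, because every interpolator is an equilibrium. It is therefore bounded away from zero.

Finally, the new columns of the design matrix all equal one vector $\xi\in\mathbb R^n$. Let $y$ be the label vector. For small $t>0$, replace these columns by

$$\xi,\qquad\xi+ty,\qquad\xi+te_1,\quad\dots,\quad\xi+te_n.$$

The dataset remains in the open set, the design has rank $n$, and $y$ is a linear combination of two of its columns. $\square$
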